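# An Exponential Lower Bound for Active-Set Methods with Multiple Deletions and Sufficient Decrease

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active-set methods for convex quadratic programming that may delete any number of constraints at a stationary point. Two conditions are imposed. Only constraints with nonpositive multipliers are deleted, and the next stationary point attains a fraction $\beta>0$ of the decrease available along some steep direction, such as the steepest edge. For every $\beta$ and $N$ we construct a Euclidean projection problem with $2N$ variables and $4N$ constraints, and a starting vertex from which every such method needs $2^{N+1}-2$ rounds of deletions. The data have size polynomial in $N$ and $\log(1/\beta)$. On this problem the SQP algorithm of Murray and Prieto, with exact Hessians and under mild restrictions on its parameters, takes exponentially many major iterations for every admissible choice of its auxiliary directions. One iteration suffices if the subproblem is solved completely. Neither condition can be dropped from an exponential bound for problems in general position.

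## 1. Introduction

We consider the quadratic program

$$\underset{x\in\Re^n}{\text{minimize}}\quad F(x)=g^Tx+\tfrac12x^THx\qquad\text{s.t.}\quad Ax\ge b,\tag{QP}$$

where $H$ is positive definite and $A$ has $m$ rows. Let $\hat A$ denote the rows active at a feasible point $x$. The point is *stationary* if $\nabla F(x)=\hat A^T\pi$ for some vector $\pi$, whose components may have either sign.

An active-set method reaches a stationary point after adding at most $n$ constraints to its working set. Its cost is therefore governed by the number of stationary points it visits. The natural way to reduce this number is to delete many constraints at once. This defeats the Klee–Minty cube, where every multiplier at the starting vertex is negative and one good direction leads to the solution.

Murray and Prieto [MP93] built a sequential quadratic programming (SQP) method on this idea. They stop each subproblem at its first stationary point and take one more step, off any set of constraints with negative multipliers, along a direction that must be steep enough. They prove global and superlinear convergence. They also put forward the hypothesis, supported by their experiments, that little is lost by not computing the minimizer of the subproblem. A worst-case version of this hypothesis would require some rule for choosing the direction that keeps the number of stationary points small.

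We show that no such rule exists, however much computation is spent on it. Theorem 4.1 applies to every method that deletes constraints only at stationary points, respects the signs of the multipliers, and obtains a sufficient decrease. All these methods follow the same exponentially long sequence on one problem with $H=I$. The problem depends on the constant in the decrease condition, but not otherwise on the method.

The result concerns the worst case from a prescribed starting point, and the constraints are badly scaled. It does not conflict with the convergence theorems or the experiments in [MP93].

### Earlier lower bounds

Exponential examples for the simplex method are known for the rules of the most negative multiplier [KM72], greatest improvement [Jer73] and steepest edge [GS79]. Amenta and Ziegler [AZ99] unify these examples, and Black [Bla25] treats whole families of rules. For strictly convex problems, exponential examples for Wolfe's method are given by De Loera, Haddock and Rademacher [DHR20] and by Disser and Mosis [DM26]. In all of this work one constraint is deleted at a time. Bach, Disser, Huiberts and Mosis [BDHM26] obtain an exponential bound for every pivot rule, but for the minimization of a concave function.

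The closest results on simultaneous changes concern individual rules in other settings. Friedmann [Fri11] gives exponential examples for strategy iteration in parity games, including the rule that makes the best combination of improving switches. Fearnley [Fea10] treats policy iteration, and Schurr and Szabó [SS05] treat jumps in abstract cubes. We know of no earlier exponential bound for convex problems that holds for all multiple-deletion rules with sufficient decrease.

Our construction contains a Klee–Minty cube. The idea of postponing a very profitable move by repeatedly overriding its first step appears in [Fri11]. The mechanism used here is different. At each iterate the constraints with negative multipliers span a simplex, and the curvature of $F$ leaves only one stationary point in that simplex with an appreciable decrease.

Section 2 defines the class of methods. Section 3 constructs the feasible region, and Section 4 proves the lower bounds. Section 5 treats bound constraints and constraint generation. Section 6 examines the role of the two conditions.

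## 2. Description of the algorithms

All norms are Euclidean, and $\beta\in(0,1]$ is fixed. The active constraints will be linearly independent at every iterate, so that $\pi$ is unique. Starting from a stationary point $x$, the methods have the following form.

**Algorithm MD**

> **while** the multiplier vector $\pi$ at $x$ has a negative component **do**
>
> > Choose a set $D$ of active constraints to be deleted
> >
> > Find a stationary point $x^+$ at which the other active constraints are still active
> >
> > $x\leftarrow x^+$
>
> **end do**

One pass through the loop is called a *cycle*.

Let $d_j$ be the least-length solution of $\hat Ad_j=e_j$, where $e_j$ is the $j$-th unit vector. At a vertex, $d_j$ is the edge that frees constraint $j$. A direction $d$ is *steep* if $v=\hat Ad$ is nonzero, $v\ge0$, $v_j\pi_j\le0$ for all $j$, and at least one of the following holds:

$$\nabla F(x)^Td\le\beta\,\|v\|\min_j\pi_j,\tag{2.1a}$$

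$$\nabla F(x)^Td\le\beta\,\|d\|\min_j\pi_j,\tag{2.1b}$$

$$\nabla F(x)^Td\le\beta\,\|d\|\min_j\big(\pi_j/\|d_j\|\big).\tag{2.1c}$$

The first two tests are those used in [MP93]. The edge of the most negative multiplier and the steepest edge are always steep. The decrease available along $d$ is

$$\Delta(d)=\max\{F(x)-F(x+\gamma d):\ \gamma\ge0,\ x+\gamma d\text{ feasible}\}.$$

We impose two conditions on each cycle.

**DC1.** $\pi_j\le0$ for every $j\in D$.

**DC2.** $F(x)-F(x^+)\ge\beta\,\Delta(d)$ for at least one steep direction $d$.

Some comments on these conditions follow.

- Nothing is assumed about how $D$ and $x^+$ are found. The rule may be randomized, may remember earlier cycles, and may know the solution.

- The method need not move along $d$. It is enough to obtain a fraction $\beta$ of the decrease given by the steepest edge, by the best single deletion, or by the best multiple deletion allowed by **DC1**.

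- In particular, the class contains the idealized method that deletes every constraint with a negative multiplier and minimizes $F$ exactly on the resulting face.

- The usual way to find $x^+$ will be called the *standard loop*. It steps toward the minimizer of $F$ on the working set, adds a blocking constraint if there is one, and repeats until a full step is taken.

## 3. The feasible region

This section constructs a polyhedron $P$, a linear function $\psi$ and a long edge path. The steps are as follows.

- The constraints are arranged in $N$ *levels* of four. Two vertices and two simplices are attached to each nonfinal state of an $N$-digit binary counter.

- Lemma 3.1 shows that the simplices are faces of $P$.

- Lemma 3.2 shows that they contain exactly the edges along which $\psi$ increases, and that the best of these edges is the next one on the path.

### The constraints

Let $\zeta_1,\dots,\zeta_N\in(0,1]$. These numbers will be chosen in Section 4. Put

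$$w_l=N+1-l,\qquad c_0=0,\qquad c_l=2c_{l-1}+w_l\zeta_l,$$

so that $c_N\le N2^N$. The variables are $u_1,\dots,u_N$ and $z_0,\dots,z_{N-1}$, and we set $u_0=z_N=0$. For $l=1,\dots,N$ define the affine functions

$$h_l=\zeta_l+\frac{c_{l-1}-u_{l-1}}{w_l},\qquad q_l=h_l-z_{l-1},$$

$$r_l^{\pm}=h_l\pm\frac{u_l}{w_l},\qquad s_l^{\pm}=r_l^{\pm}\pm z_l-z_{l-1}.\tag{3.1}$$

The polyhedron $P$ is given by the $4N$ constraints $r_l^\pm\ge0$ and $s_l^\pm\ge0$. The constraints $r_l^\pm\ge0$ alone define a Klee–Minty cube in $u$. For a small $\eta>0$, let

$$\psi=u_N-\eta\sum_{l=1}^N2^lq_l.\tag{3.2}$$

The numbers $\zeta_l$ enter only the constant terms of (3.1) and (3.2).

Let $\epsilon\in\{-1,1\}^N$, and put $\epsilon_{N+1}=1$. We write $r_l,s_l$ for the two constraints of level $l$ whose superscript is the sign of $\epsilon_l\epsilon_{l+1}$, and $\bar r_l,\bar s_l$ for the other two. From (3.1),

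$$\epsilon_{l+1}u_l-\epsilon_lu_{l-1}=\epsilon_l(w_lr_l-c_l+c_{l-1}),\qquad \epsilon_lz_{l-1}-\epsilon_{l+1}z_l=\epsilon_l(r_l-s_l).$$

Summing these relations gives

$$\epsilon_{l+1}u_l=\sum_{j\le l}\epsilon_j(w_jr_j-c_j+c_{j-1}),\tag{3.3}$$

$$\epsilon_lz_{l-1}=\sum_{j\ge l}\epsilon_j(r_j-s_j).\tag{3.4}$$

Thus $(r,s)$ is a system of affine coordinates. The remaining constraints are

$$\bar r_l=2h_l-r_l,\qquad\bar s_l=2(h_l-z_{l-1})-s_l.\tag{3.5}$$

Let $X(\epsilon)$ be the point $r=s=0$. At this point $z=0$, and induction on $l$ gives

$$h_l\ge\zeta_l,\qquad|u_l|=w_lh_l\le c_l.\tag{3.6}$$

By (3.5), $X(\epsilon)$ is a nondegenerate vertex of $P$.

Equation (3.4) explains the purpose of the variables $z$. Level $l$ can cross the cube without disturbing $z$ only if $r_l$ and $s_l$ increase together. Along the path, their multipliers will never be negative at the same time.

### The simplices

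Suppose that $\epsilon\ne(-1,\dots,-1)$, and let $k$ be the least index with $\epsilon_k=1$. Let $\epsilon'$ be obtained by reversing $\epsilon_1,\dots,\epsilon_k$. This is one step of a binary counter. It interchanges the barred and unbarred constraints at level $k$, and at no other level.

We define two simplices. Each is parametrized by numbers $t_l$, $l\in J$, subject to

$$t_l\ge0,\qquad T\equiv\sum_{l\in J}t_l\le\zeta_k.$$

Coordinates $r_l,s_l$ that are not mentioned are zero.

- For $S(\epsilon)$, take $J=\{l:\epsilon_l=1\}$ and $r_l=t_l$ for $l\in J$.

- For $S'(\epsilon)$, take $J=\{k,\dots,N\}$, $r_k=\zeta_k+T$ and $s_k=2t_k$. For $l>k$, take $s_l=t_l$ if $\epsilon_l=1$, and $r_l=t_l$ if $\epsilon_l=-1$.

The point $t=0$ of $S(\epsilon)$ is $X(\epsilon)$. The point $t_k=\zeta_k$ of $S(\epsilon)$ is also the point $t=0$ of $S'(\epsilon)$, and we call it $Y(\epsilon)$.

**Lemma 3.1.** *On $S(\epsilon)$ we have $\bar s_k=2(\zeta_k-T)$. On $S'(\epsilon)$ we have $\bar s_k=0$ and $\bar r_k=\zeta_k-T$. In each case all the other barred constraints are positive throughout the simplex. Consequently both simplices are faces of $P$, the vertex $Y(\epsilon)$ is nondegenerate, and the point $t_k=\zeta_k$ of $S'(\epsilon)$ is $X(\epsilon')$.*

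**Proof.** On both simplices we have $r_l=0$ and $\epsilon_l=-1$ for $l<k$. Hence (3.3) gives $u_{k-1}=c_{k-1}$ and $h_k=\zeta_k$. From (3.4), $z_{k-1}=T$ on $S(\epsilon)$ and $z_{k-1}=\zeta_k-t_k$ on $S'(\epsilon)$. The formulas for level $k$ now follow from (3.5), as does $\bar r_k=2\zeta_k-t_k>0$ on $S(\epsilon)$.

For $l<k$, the value of $h_l$ is the same as at $X(\epsilon)$, and $z_{l-1}=-z_{k-1}\le0$. Therefore $\bar r_l$ and $\bar s_l$ are positive.

Now let $l>k$. By (3.3),

$$u_{l-1}=u_{l-1}(X(\epsilon))+\epsilon_lE_l,\qquad\text{where}\quad E_l=\sum_{j<l}\epsilon_jw_jr_j.$$

At $X(\epsilon')$ we have $r_k=2\zeta_k$, and so $E_l=2w_k\zeta_k$. Applying (3.6) at $X(\epsilon')$ when $\epsilon_l=1$, and at $X(\epsilon)$ when $\epsilon_l=-1$, we obtain

$$w_l(h_l-\zeta_l)\ \ge\ \begin{cases}2w_k\zeta_k-E_l&\text{if }\epsilon_l=1,\\ E_l&\text{if }\epsilon_l=-1.\end{cases}$$

Since the $w_j$ decrease, $E_l$ lies in $[0,w_k\zeta_k]$ on $S(\epsilon)$ and in $[w_k\zeta_k,2w_k\zeta_k]$ on $S'(\epsilon)$. Together with (3.4), this leaves three cases.

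- On $S(\epsilon)$ with $\epsilon_l=1$, and on $S'(\epsilon)$ with $\epsilon_l=-1$, we have $h_l>\zeta_k$, $r_l\le\zeta_k$, $s_l=0$ and $z_{l-1}\le\zeta_k$.

- On $S(\epsilon)$ with $\epsilon_l=-1$, we have $h_l>0$, $r_l=s_l=0$ and $z_{l-1}\le0$.

- On $S'(\epsilon)$ with $\epsilon_l=1$, we have $h_l>0$, $r_l=0$ and $z_{l-1}\le-s_l$.

In each case (3.5) gives $\bar r_l>0$ and $\bar s_l>0$.

The active set at $Y(\epsilon)$ is thus that of $X(\epsilon)$ with $r_k$ replaced by $\bar s_k$. It is linearly independent because $\bar s_k$ varies along the edge joining the two points. ∎

For either simplex, let $p_l$ be the direction corresponding to a unit increase in $t_l$. It is an edge at the vertex $t=0$, and it frees one constraint of level $l$, at rate 1 or 2. By (3.4), the $z_j$ component of $p_l$ is zero for $j\ge l$.

Let $d=\sum_{l\in J}t_lp_l$, where the $t_l$ may have either sign, and let $\dot z$ denote the $z$ part of $d$. Then

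$$|t_l|\le|\dot z_{l-1}|+|\dot z_l|\qquad\text{for all }l\in J.\tag{3.7}$$

For $l=k$ on $S'(\epsilon)$ this holds because $\dot z_{k-1}=-t_k$. In every other case it follows from (3.4) and $|r_l-s_l|=|t_l|$.

### The improving edges

We write $\psi'(d)$ for the slope of $\psi$ along $d$.

**Lemma 3.2.** *The following hold for all sufficiently small $\eta>0$, with a threshold independent of $\zeta_1,\dots,\zeta_N$.*

*At $X(\epsilon)$, $\psi$ increases strictly along the edges $p_l$ of $S(\epsilon)$ and decreases strictly along all other edges. The same holds at $Y(\epsilon)$ with $S'(\epsilon)$. In both simplices, $\psi'(p_k)>\psi'(p_l)$ for $l\ne k$. At $X(-1,\dots,-1)$, $\psi$ decreases strictly along every edge.*

**Proof.** The edge directions do not depend on the $\zeta_l$. For small $\eta$, every strict inequality between slopes of $u_N$ also holds for $\psi$. The second term of (3.2) is needed only to break ties.

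*Edges at $X(\epsilon)$.* By (3.3),

$$u_N=\text{const}+\sum_l\epsilon_lw_lr_l.$$

This settles the edges that free some $r_l$, and it gives $\psi'(p_k)>\psi'(p_l)$ because $w_k>w_l$.

Along the edge that frees $s_l$, the vector $u$ is constant. By (3.4), $q_l$ has slope 1, while $q_j$ has slope $\pm1$ for $j<l$ and slope 0 for $j>l$. The slope of $\psi$ is therefore at most

$$-\eta\Big(2^l-\sum_{1\le j<l}2^j\Big)=-2\eta.\tag{3.8}$$

This part of the argument also covers $\epsilon=(-1,\dots,-1)$.

*Edges at $Y(\epsilon)$.* We use $\bar s_k$ as a coordinate in place of $r_k$. From (3.1) and $\epsilon_k=1$,

$$s_k-\bar s_k=2\epsilon_{k+1}(u_k/w_k+z_k).$$

Combining this with (3.3) and (3.4) gives

$$u_N=\text{const}+\tfrac12w_k(s_k-\bar s_k)+\sum_{l>k}\epsilon_l\big(w_ks_l-(w_k-w_l)r_l\big).\tag{3.9}$$

This settles the edges at levels $l\ge k$. Those along which $u_N$ increases are exactly the edges of $S'(\epsilon)$.

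Now free only constraints at levels below $k$. Then $u_j$ and $z_j$ are constant for $j\ge k$, and $q_k=\frac12(s_k+\bar s_k)=0$. By (3.3), both $h_k$ and $z_{k-1}$ increase by $\sum_{l<k}w_lr_l/w_k$. For $j<k$, equations (3.3) and (3.4) then show that $q_j$ increases by

$$\sum_{l<j}\Big(\frac{w_l}{w_k}-\frac{w_l}{w_j}\Big)r_l+\sum_{j\le l<k}\Big[\Big(\frac{w_l}{w_k}-1\Big)r_l+s_l\Big].$$

Every coefficient displayed here is positive, and for $j=1$ all the freed constraints appear. Hence $\psi$ decreases strictly along each of these edges.

*Comparison within $S'(\epsilon)$.* By (3.9), the slope of $u_N$ is $w_k$ along $p_k$, and it is $w_k-w_l$ along $p_l$ if $\epsilon_l=-1$.

If $l>k$ and $\epsilon_l=1$, then $p_l$ and $p_k$ change $r$, and hence $u$, in the same way. The $z_{l-1}$ component of $p_l-p_k$ is $-1$. Its earlier $z$ components lie in $[-1,1]$, and its later ones vanish. As in (3.8), $\psi'(p_l-p_k)\le-2\eta$. ∎

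Start from $\epsilon=(1,\dots,1)$ and list the vertices $X(\epsilon),Y(\epsilon),X(\epsilon'),\dots$ in order. This gives an edge path $x_0,x_1,\dots,x_K$ with

$$K=2^{N+1}-2.$$

For $i<K$, let $S_i$ be the simplex attached to $x_i$. The symbols $k$, $J$, $p_l$ and $t_l$ will refer to this simplex, so that $x_{i+1}=x_i+\zeta_kp_k$. The constraint freed by $p_k$ is called the *leading* constraint. By Lemma 3.1, every other constraint that is active somewhere on $S_i$ is active at $x_{i+1}$.

**Table 1.** The path for $N=2$ and $\zeta_1=\zeta_2=1$. The leading constraint is listed first.

| $i$ | $(u_1,u_2)$ | $(z_0,z_1)$ | Constraints freed by improving edges |
|---|---|---|---|
| 0 | $(-2,-5)$ | $(0,0)$ | $r_1^+,\ r_2^+$ |
| 1 | $(0,-3)$ | $(1,0)$ | $s_1^+,\ s_2^+$ |
| 2 | $(2,-1)$ | $(0,0)$ | $r_2^+$ |
| 3 | $(2,0)$ | $(-1,1)$ | $s_2^+$ |
| 4 | $(2,1)$ | $(0,0)$ | $r_1^-$ |
| 5 | $(0,3)$ | $(1,0)$ | $s_1^-,\ r_2^-$ |
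| 6 | $(-2,5)$ | $(0,0)$ | none |

## 4. The lower bounds

We now introduce the quadratic term and proceed in four steps.

- Lemma 4.1 shows that every steep direction gives a decrease of order $\zeta_k$.

- Lemma 4.2 shows that a much smaller decrease is the most that can be obtained without leaving the leading constraint.

- Lemma 4.3 shows that $x_{i+1}$ is the only stationary point of $S_i$ off the leading constraint.

- Theorems 4.1–4.3 draw the consequences for active-set and SQP methods.

### The quadratic program

For parameters $\tau\in(0,1]$ and $M\ge2$, set

$$\zeta_l=M^{-2l},\qquad x=\tau\,(u_1,\dots,u_N,\ Mz_0,\ M^2z_1,\dots,M^Nz_{N-1}).$$

The problem is

$$\text{minimize}\quad F(x)=\tfrac12\|x\|^2-\psi\qquad\text{s.t.}\quad\tau M^lr_l^\pm\ge0,\quad\tau M^ls_l^\pm\ge0,\quad l=1,\dots,N.\tag{4.1}$$

Since $\psi$ is affine in $x$, this is a Euclidean projection problem. The parameters are chosen in the following order.

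1. Choose $\eta\le2^{-N-1}/20$ so that Lemma 3.2 holds.

2. Normalize each edge at each $x_i$ so that the function in (3.1) that it frees increases at unit rate. Choose $\delta\in(0,1]$ so that the absolute slopes of $\psi$ along these edges, and the differences $\psi'(p_k)-\psi'(p_l)$ for $l\ne k$, are all at least $2\delta$.

3. Choose $\Gamma\ge2$ to bound every $\psi'(p_l)+\delta$ and the length of every $p_l$ in the variables $(u,z)$.

4. In the variables $(u,z)$, the gradient of $\frac12\|x\|^2$ at any $x_i$ has entries of magnitude at most $\tau^2N2^N$. Indeed, $z=0$ at $X(\epsilon)$, while at $Y(\epsilon)$ we have $|z_{l-1}|=M^{-2k}$ for $l\le k$ and $z_{l-1}=0$ for $l>k$. Choose $\tau$ so that such a gradient changes the slopes and differences in step 2, and each $\psi'(p_l)$, by at most $\delta$. Require also that $\tau^2N^22^N\le1/10$.

5. Put $\kappa=\beta\delta/(N\Gamma^2)$, and choose an integer $M\ge2$ with

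$$\frac{8\Gamma^2}{\tau^2M^2}<\frac{\beta\kappa^2}{8}.\tag{4.2}$$

Steps 1–4 do not depend on $M$. The edge directions solve rational linear systems of size polynomial in $N$. Hence all the data of (4.1) can be taken rational, with size polynomial in $N$ and $\log(1/\beta)$.

Step 4 and Lemma 3.2 have the following consequences.

- No multiplier at $x_i$ is zero, and for $i<K$ the negative ones belong to the constraints freed by the $p_l$. Thus **DC1** confines $x^+$ to $S_i$.

- For all $l\in J$ we have $\delta\le-\nabla F(x_i)^Tp_l\le\Gamma$.

- At $x_{i+1}$, $F$ has positive slope toward every other vertex of $S_i$. Thus $x_{i+1}$ is the unique minimizer of $F$ on $S_i$.

- All multipliers at $x_K$ are positive, so $x_K$ solves (4.1).

From now on, lengths are measured in the variables $x$. For $d=\sum_{l\in J}t_lp_l$, inequality (3.7) and the zero pattern of $p_l$ give

$$|t_l|\le\frac{2\|d\|}{\tau M^l},\qquad\|p_l\|\le\Gamma\tau M^l.\tag{4.3}$$

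Finally, define $\theta_i=\kappa^2\zeta_k/8$.

### The decrease in one cycle

**Lemma 4.1.** *If $d$ is steep at $x_i$, then some feasible step along $d$, of length at most $\beta$, decreases $F$ by at least $\theta_i$. In particular, $F(x_i)-F(x_{i+1})\ge\theta_i$.*

**Proof.** The sign conditions imply that $d=\sum t_lp_l$ with $t\ge0$. The nonzero entries of $v=\hat Ad$ are $\tau M^lt_l$ or $2\tau M^lt_l$. Hence (4.3) gives $\|d\|\le N\Gamma\|v\|$.

If $j$ is the leading constraint, then both $-\pi_j$ and $-\pi_j/\|d_j\|$ are at least $\delta/(\Gamma\tau M^k)$. Each of the tests (2.1) therefore implies

$$-\nabla F(x_i)^Td\ge\frac{\kappa\|d\|}{\tau M^k}.$$

Scale $d$ so that $\|d\|=\tau M^k$. Then $\sum t_l\le4$ by (4.3), so the step $\gamma=\kappa\zeta_k/4$ stays in $S_i$. Its length is at most $\kappa\le\beta$. The decrease is at least

$$\gamma\kappa-\tfrac12\gamma^2\tau^2M^{2k}=\gamma\kappa(1-\tau^2/8)\ge\theta_i.$$

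The last assertion holds because a steep direction exists and $x_{i+1}$ minimizes $F$ on $S_i$. ∎

**Lemma 4.2.** *If $d=\sum_{l\in J}t_lp_l$ with $t_k\le0$, and the other $t_l$ have arbitrary signs, then*

$$F(x_i)-F(x_i+d)<\beta\theta_i.$$

**Proof.** By (4.3), the decrease is at most

$$\Gamma\sum_{l>k}|t_l|-\tfrac12\|d\|^2\ \le\ \frac{4\Gamma\|d\|}{\tau M^{k+1}}-\tfrac12\|d\|^2\ \le\ \frac{8\Gamma^2}{\tau^2M^2}\,\zeta_k.$$

The result follows from (4.2). ∎

**Lemma 4.3.** *The only stationary point in $S_i$ with $t_k>0$ is $x_{i+1}$.*

**Proof.** Let $x$ be such a point. The leading constraint is inactive at $x$, so every constraint active at $x$ is also active at $x_{i+1}$. Stationarity gives $\nabla F(x)^T(x_{i+1}-x)=0$, and convexity then gives $F(x)\le F(x_{i+1})$. But $x_{i+1}$ is the unique minimizer on $S_i$. ∎

**Theorem 4.1.** *For every $N\ge1$ and $\beta\in(0,1]$, problem (4.1) has $H=I$, $2N$ variables, $4N$ constraints, and rational data of size polynomial in $N$ and $\log(1/\beta)$. Every instance of Algorithm MD that starts at $x_0$ and satisfies **DC1** and **DC2** generates $x_1,x_2,\dots,x_K$. It therefore takes exactly $2^{N+1}-2$ cycles. After $2^N-2$ cycles, the error in $F$ still exceeds one third of its initial value.*

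**Proof.** Suppose that a cycle starts at $x_i$ with $i<K$. Condition **DC1** gives $x^+\in S_i$. By **DC2** and Lemma 4.1, the decrease is at least $\beta\theta_i$. Lemma 4.2 shows that $t_k>0$ at $x^+$, and Lemma 4.3 gives $x^+=x_{i+1}$.

For the last assertion, (3.6) and the bounds on $\eta$ and $\tau$ imply that $|F+u_N|\le c_N/10$ at every $X(\epsilon)$. The value of $u_N$ is $-c_N$ at $x_0$ and $c_N$ at $x_K$. It is negative at $x_{2^N-2}=X(-1,\dots,-1,1)$. The ratio of the two errors is therefore at least $0.8/2.2>1/3$. ∎

The data remain of polynomial size if $\beta=2^{-N^a}$ for a fixed $a$. The bound thus also covers methods that guarantee only an exponentially small fraction of the decrease.

### The standard loop

For methods that use the standard loop, it is enough to place a condition on the deleted set.

**Theorem 4.2.** *The conclusions of Theorem 4.1 also hold if every cycle satisfies **DC1**, deletes at least one constraint $j$ whose edge $d_j$ is steep, and then applies the standard loop. In particular, they hold if every constraint with a negative multiplier is deleted.*

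**Proof.** By Lemmas 4.1 and 4.2, $j$ is the leading constraint. The loop stays in $S_i$. As long as $j$ is outside the working set, the affine set defined by the working set contains $x_{i+1}$ and lies in the affine hull of $S_i$.

The minimizer of $F$ on this affine set therefore gives a decrease of at least $\theta_i$, and it has $t_k>0$ by Lemma 4.2. A step toward it cannot be blocked by $j$. Hence the loop ends at a stationary point with $t_k>0$, and Lemma 4.3 applies. ∎

### SQP with an incomplete solution of the subproblem

We recall Algorithm ETSQP of [MP93], with its direction-finding procedure SD, as it applies to (4.1) from a feasible point. We take the exact Hessian $I$ and a zero initial penalty parameter. The constraints are linear and the iterates are feasible, so the penalty parameter stays zero and the merit function reduces to $F$.

A major iteration from $x$ then proceeds as follows.

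- The standard loop, started with all active constraints in the working set, finds a stationary point $\tilde x$. If its multipliers are nonnegative, $\tilde x$ is the trial point.

- Otherwise, a unit vector $v\ge0$ is chosen with $v_j\pi_j\le0$ for all $j$ and $v^T\pi\le\beta_b\min_j\pi_j$. Let $d$ be the least-length solution of $\hat Ad=v$. The best feasible point along $d$ within a distance $\gamma_M$ of $\tilde x$ is computed. A test on step lengths selects either this point or $\tilde x$ as the trial point.

- The step $p$ from $x$ to the trial point is accepted if $F(x+p)-F(x)\le\sigma\nabla F(x)^Tp$. Otherwise it is shortened.

**Theorem 4.3.** *Apply ETSQP to (4.1) from $x_0$, with the exact Hessian, a zero initial penalty parameter, $\beta_b\ge\beta$, $\gamma_M\ge\beta$ and $\sigma\le1/3$. For every admissible choice of the vectors $v$, at least $2^{N+1}-2$ major iterations are needed to reach the solution. If the subproblem is solved completely, one major iteration suffices.*

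**Proof.** We say that a point has *index* $i$ if it equals $x_i$, or if it lies in $S_{i-1}$ and its objective value is at most $F(x_{i-1})-\theta_{i-1}$.

Let $x$ have index $i<K$. If $x\ne x_i$, the standard loop stays in the face $S_{i-1}$ and does not increase $F$. By Lemmas 4.2 and 4.3, it ends at $x_i$. Thus $\tilde x=x_i$ in either case. The direction $d$ is steep by (2.1a), so Lemma 4.1 shows that the trial point has index $i$ or $i+1$.

It remains to show that the step is accepted. Write $p=p'+p''$ with $p'=x_i-x$. The end point of each of these two steps minimizes $F$ along that step. Hence

$$F(x)-F(x+p)\ge\tfrac12\|p'\|^2+\tfrac12\|p''\|^2\ge\tfrac14\|p\|^2.$$

It follows that

$$-\nabla F(x)^Tp=F(x)-F(x+p)+\tfrac12\|p\|^2\le3\big(F(x)-F(x+p)\big),$$

and the step is accepted because $\sigma\le1/3$.

The index therefore rises by at most one in each major iteration. A point of index $i<K$ has $F\ge F(x_i)>F(x_K)$, so at least $K$ iterations are needed.

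Finally, the subproblem at $x_0$ is (4.1) itself. The step to its minimizer is accepted by the same estimate. ∎

## 5. Other forms of the problem

Lemmas 3.1 and 3.2 already give a result for linear programming. If $\psi$ is maximized over $P$ from $x_0$, and each round optimizes exactly over the face spanned by all improving edges, then $K$ rounds are needed. We now show that a lower bound also holds when the only constraints are simple bounds.

**Theorem 5.1.** *For every $N\ge1$ and $\beta\in(0,1]$ there are a strictly convex quadratic program in $4N$ variables, with constraints $y\ge0$ only and data of size polynomial in $N$ and $\log(1/\beta)$, and a stationary starting point with the following property. If every cycle satisfies **DC1** and attains at least a fraction $\beta$ of the largest decrease that **DC1** allows, then Algorithm MD takes $2^{N+1}-2$ cycles.*

**Proof.** Write the constraints of (4.1) as $Ax\ge b$. For $\mu>0$, let

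$$f(y)=\min_x\Big\{F(x)+\frac1{2\mu}\|Ax-b-y\|^2\Big\}.$$

This is a quadratic with Hessian $(\mu I+AA^T)^{-1}$.

Let $W_i$ be the active set at $x_i$, and let $W_i^+$ be its subset with positive multipliers. Let $y^i$ minimize $f$ subject to $y_j=0$ for $j\in W_i$. It is determined by the equations

$$\nabla F(x)=\hat A^T\pi,\qquad\hat Ax-\hat b=-\mu\pi,$$

with $y^i_j=(Ax-b)_j$ for $j\notin W_i$. The components of $\nabla f(y^i)$ on $W_i$ form the vector $\pi$.

As $\mu\to0$, the pair $(x,\pi)$ tends to $x_i$ and its multipliers. For small $\mu$, therefore, $y^i$ is a stationary point with active set $W_i$, and its multipliers have the same signs as those at $x_i$. The multipliers at $x_{i+1}$ are positive on $W_{i+1}\setminus W_i^+$. Hence $y^{i+1}$ minimizes $f$ on the face allowed by **DC1** at $y^i$.

Let $y$ be any stationary point in this face, with active set $W\supseteq W_i^+$. If $W\subseteq W_{i+1}$, then $y=y^{i+1}$ by the argument of Lemma 4.3.

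Otherwise, $W$ contains the leading constraint or a constraint that is positive throughout $S_i$. The value $f(y)$ is the minimum of the quadratic penalty function for the face of $P$ on which $W$ is active. As $\mu\to0$, this minimum tends to the minimum of $F$ on that face, or to infinity if the face is empty. By Lemmas 4.1 and 4.2, for small $\mu$ the decrease at $y$ is less than $\beta\big(f(y^i)-f(y^{i+1})\big)$. Thus $y^{i+1}$ is the only acceptable successor of $y^i$.

All the quantities compared are rational functions of $\mu$ whose degrees and coefficient sizes are polynomial. Their signs are constant on an interval $(0,\mu_0]$ with $\mu_0$ of polynomial size, and we take $\mu=\mu_0$. ∎

The dual of this result concerns constraint generation in which inactive constraints are discarded, as in Topkis [Top70]. Each round of the version considered here solves a relaxed problem exactly, discards its inactive constraints, and adds *all* violated constraints.

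**Corollary 5.1.** *There are a strictly convex quadratic program with $4N$ constraints and data of polynomial size, and an initial relaxation, on which this method takes $2^{N+1}-2$ rounds.*

**Proof.** Write $f(y)=\frac12y^TQy-a^Ty+\text{const}$, and consider the problem of minimizing $\frac12\xi^TQ^{-1}\xi$ subject to $\xi\ge a$. The relaxation to a set $C$ of constraints has the solution $\xi=Qy$, where $y$ minimizes $f$ over the nonnegative vectors supported on $C$. Moreover, $\xi-a=\nabla f(y)$.

At $Qy^i$, the active constraints are thus those outside $W_i$, and the violated constraints are those in $W_i\setminus W_i^+$. Starting with the complement of $W_0$, the method generates $Qy^0,Qy^1,\dots,Qy^K$. ∎

## 6. The role of the two conditions

If **DC1** is dropped, one may delete every constraint and move to the solution in a single cycle. If **DC2** is dropped, a quasi-polynomial number of cycles suffices. This follows from the argument of Kalai and Kleitman [KK92, Kal92], which we adapt to stationary points.

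**Theorem 6.1.** *Suppose that $H$ is positive definite, $m\ge1$, and any constraints whose hyperplanes have a common point are linearly independent. From every stationary point, the solution of QP can be reached in fewer than $(2n+1)^{1+\log_2m}$ cycles that satisfy **DC1** and decrease $F$.*

**Proof.** Each cycle will delete one constraint with a negative multiplier and minimize $F$ on the resulting face. Consider the problems obtained by holding some constraints as equalities and discarding others. Let $L(d,j)$ be the largest number of cycles needed for such a problem with dimension at most $d$ and at most $j$ inequalities. Then $L(0,j)=L(d,0)=0$.

For each inequality, take the minimum of $F$ on the face where it is active, with the value $+\infty$ if that face is empty. Call the $\lceil j/2\rceil$ inequalities with the smallest values *good*. Proceed in three stages, stopping if the solution is reached.

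- If no good constraint is active, follow a shortest sequence for the problem with the good constraints discarded. The two problems produce the same iterates until a good constraint becomes active. This takes at most $L(d,\lfloor j/2\rfloor)$ cycles.

- Hold one active good constraint as an equality and solve the resulting problem. This takes at most $L(d-1,j)$ cycles.

- Perform one more cycle. By the choice of the good constraints, neither the constraint just held nor any constraint that is not good can be active again. Discarding them leaves at most $\lfloor j/2\rfloor$ inequalities.

Hence

$$L(d,j)\le L(d-1,j)+2L(d,\lfloor j/2\rfloor)+1.$$

It follows that $L(d,j)+1\le(2d+1)\big(L(d,\lfloor j/2\rfloor)+1\big)$, which gives the bound. ∎

Short sequences of cycles therefore exist, but on problems such as (4.1) they must pass up almost all of the available decrease at some point. A method with a subexponential worst-case bound must violate the decrease condition, delete constraints with positive multipliers, or delete constraints away from stationary points. The results here give no lower bound for methods of those three kinds.
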